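# How Many Fourier Features Prevent Variance Starvation? The Exact Order for Matérn Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier feature approximations of a Gaussian process can report posterior variances that are far too small, a failure known as variance starvation. We determine how many features are needed to rule it out for Matérn kernels of any smoothness $\nu$, on the unit cube in any fixed dimension $d$. Fix the noise level and a tolerance $\varepsilon$. We ask that one feature map reproduce the posterior variance within a factor $1\pm\varepsilon$, at every test point and for every dataset of at most $n$ points. As $n\to\infty$, the least number of Fourier features that achieves this is $\Theta(n^{d/(2\nu+d)})$, with no logarithmic factor. The optimum is attained by randomly thinning the high frequencies of an exact trigonometric quadrature rule. Random Fourier features need $\Omega(n)$ features, while quadrature rules that fill their frequency band and truncated Mercer expansions need $\Omega(n^{d/(2\nu)})$. We also prove that spectral approximation of all the kernel matrices requires more Fourier features, by a power of $\log n$.

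## 1 INTRODUCTION

Exact Gaussian process (GP) regression on $n$ observations takes $O(n^3)$ operations. Fourier feature methods replace a stationary kernel by a sum of $S$ cosines, which lowers the cost to $O(nS^2+S^3)$. The frequencies are fixed before any data arrive, which suits sequential, private and distributed learning.

Two constructions are in common use. Random Fourier Features (RFF; Rahimi and Recht, 2007) sample frequencies from the spectral density, and can badly underestimate posterior uncertainty (Wang et al., 2018). Quadrature Fourier Features (QFF; Dao et al., 2017; Mutný and Krause, 2018) use a deterministic rule, and have been advocated as a remedy. Li, Balakirsky and Mak (2024) made this approach more economical with Trigonometric Quadrature Fourier Features (TQFF), and observed accurate predictive intervals with few features. Their theory bounds the error in the kernel. It leaves open the question behind their experiments: **how many Fourier features does it take to get the posterior variance right, wherever the data fall?**

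We answer this question for Matérn kernels, in fixed dimension and at fixed noise level and tolerance.

| Approximation | Features required | $\nu=3/2,\ d=2$ |
|---|---|---|
| RFF | $\Omega(n)$ | $n$ |
| Band-filling quadrature | $\Omega(n^{d/(2\nu)})$ | $n^{2/3}$ |
| Truncated Mercer or fixed Nyström kernel | $\Omega(n^{d/(2\nu)})$ | $n^{2/3}$ |
| Any finite-rank kernel | $\Omega(n^{d/(2\nu+d)})$ | $n^{2/5}$ |
| **Thinned trigonometric features** | $\Theta(n^{d/(2\nu+d)})$ | $n^{2/5}$ |

Thus Fourier features, suitably placed, are optimal up to a constant among all feature maps for this task.

The standard route to a relative variance guarantee is a spectral approximation of the kernel matrix. We show that, for Fourier features, this route cannot reach the optimal order. Our proof uses two other results. The first says that kriging weights concentrate on a set of small volume, for every design. The second is a sampling inequality without logarithmic loss for functions concentrated in this way.

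## 2 BACKGROUND

### 2.1 Gaussian Process Regression

Let $\Omega=[0,1]^d$. A *design* $X=(x_i)$ is a list of at most $n$ points of $\Omega$, with repetitions allowed. A zero-mean GP with kernel $k$ is observed on $X$, with independent $\mathcal N(0,\sigma^2)$ noise.

For a signed measure $v$, put $Q(v)=\iint k\,dv\,dv$. For a test point $x\in\Omega$ and real weights $w$, put $v_w=\delta_x-\sum_iw_i\delta_{x_i}$. The posterior variance of the latent function is

$$V_X(x)=\min_w\ \{Q(v_w)+\sigma^2|w|^2\}.\tag{1}$$

The minimizer $w^*$ is the vector of *kriging weights*.

### 2.2 Fourier Feature Approximation

A Fourier feature kernel with $S$ frequencies has the form

$$\tilde k(x,x')=\sum_{l=1}^Sa_l\cos\big(\omega_l\cdot(x-x')\big),\qquad a_l\ge0.$$

Its rank is at most $2S$. A tilde marks any quantity computed with $\tilde k$ in place of $k$.

**Definition 2.1 (Calibration).** A positive semidefinite kernel $\tilde k$ is $(n,\varepsilon)$-*calibrated* if, for every design $X$ of at most $n$ points and every $x\in\Omega$,

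$$(1-\varepsilon)V_X(x)\le\tilde V_X(x)\le(1+\varepsilon)V_X(x).$$

The left inequality excludes variance starvation, and the right one excludes curing it by inflation. The design may depend on the features, as it does in Bayesian optimization.

### 2.3 Why Existing Rules Starve

Two designs show the difficulty. If the $n$ points are spread evenly, they resolve a Matérn process everywhere, down to the distance $n^{-1/(2\nu+d)}$. If they are piled on a few nearby sites, they resolve it in one place, down to the much smaller distance $n^{-1/(2\nu)}$.

This suggests using all frequencies up to the first scale and a few up to the second. A conventional quadrature rule that reaches the second scale pays for every frequency below it. An RFF draw reaches it with probability of order $1/n$.

## 3 RELATED WORK

**Fourier features for GPs.** Guarantees for QFF usually start from a uniform bound on the kernel error (Mutný and Krause, 2018; Li et al., 2024). Barnett et al. (2024) give such bounds for equispaced rules and Matérn kernels. Jagdt et al. (2026) develop uniform bounds for deterministic trigonometric features in control. Leverage-weighted features give spectral approximations for a dataset fixed in advance (Avron et al., 2017; Erdélyi et al., 2020).

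The closest variance guarantee that we know is due to Calandriello et al. (2019). They obtain relative accuracy with a Nyström dictionary whose size is the effective dimension times a logarithm, but the dictionary is resampled from the data. Wilson et al. (2020) avoid starvation by adding an exact, data-dependent update.

**Random sets of frequencies.** Our exponent is the one suggested by Kashin's (1977) theorem on widths of Sobolev balls, whose approximating spaces are not spanned by sinusoids. Restricted isometry bounds for sampled Fourier systems carry logarithms (Rudelson and Vershynin, 2008; Bourgain, 2014; Haviv and Regev, 2016; Burstein et al., 2026). Lemma 1 is a bound of this known kind, and its proof follows Bourgain and Haviv–Regev. Lemma 2 adapts the iterated truncation of de Leeuw, Kahane and Katznelson (1977). Our spectral lower bound uses Szemerédi's cube argument in place of the subspaces used for Walsh matrices by Błasiok et al. (2019).

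**Screening.** Localization of kriging weights has been proved under regularity conditions on the design (Stein, 2002; Schäfer et al., 2021). Proposition 1 gives a weaker form of localization with no such conditions. Its proof combines exponential weights (Agmon, 1982) with a dichotomy modelled on Bourgain's (1987) theorem on the dimension of harmonic measure.

## 4 THINNED TRIGONOMETRIC FEATURES

We first construct the feature map, then state its guarantee and the matching lower bounds. Proofs are in Appendix A.

### 4.1 Kernel Assumptions

**Assumption 1.** The dimension $d\ge1$, smoothness $\nu>0$ and tolerance $\varepsilon\in(0,1)$ are fixed. With $s=\nu+d/2$, the kernel is $k(x,x')=k(x-x')$, where

$$k(t)=\int_{\mathbb R^d}e^{i\omega\cdot t}p(\omega)\,d\omega,\qquad p(\omega)\propto(1+\theta^2|\omega|^2)^{-s},\qquad k(0)=1.$$

The length-scale and noise level $(\theta,\sigma)$ lie in a fixed compact set $\mathcal K\subset(0,\infty)^2$.

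Assumption 1 holds throughout. Constants $c,C>0$ may depend on $d,\nu,\varepsilon,\mathcal K$, and all statements concern sufficiently large $n$.

### 4.2 Thinning an Exact Trigonometric Rule

We start from a smooth periodization, as in Bachmayr et al. (2018). Let $\zeta$ be smooth and even, equal to 1 on $[-1,1]^d$ and supported in $[-2,2]^d$. For $P>4$, set

$$r=\zeta\cdot\sum_{l\in\mathbb Z^d\setminus\{0\}}k(\cdot+Pl),$$

and let $p_P$ be the spectral density of $k-r$.

Away from the origin, $k$ is smooth and its derivatives decay exponentially. Hence $p-p_P$ is a Schwartz function that tends to zero in every Schwartz seminorm as $P\to\infty$. Fix $P$ so that $|p-p_P|\le p/2$ throughout $\mathcal K$. On the lattice $\mathbb L=(2\pi/P)\mathbb Z^d$, Poisson summation gives the exact rule

$$k(t)=\sum_{\xi\in\mathbb L}\lambda_\xi\cos(\xi\cdot t)\quad\text{for }t\in[-1,1]^d,\qquad\lambda_\xi=(2\pi/P)^dp_P(\xi)>0.\tag{2}$$

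Take smooth real functions with $\sum_{j\ge0}\varphi_j^2=1$. Here $\varphi_0$ is supported in $\{|\omega|\le2\}$, and $\varphi_j=\varphi(2^{-j}\cdot)$ for $j\ge1$, with $\varphi$ supported in $\{1/2\le|\omega|\le2\}$.

**Definition 4.1 (Thinned Trigonometric Features).** Given a cutoff $B\ge1$, let $\Gamma_j=\{\xi\in\mathbb L:\varphi_j(\xi/B)\ne0\}$. For $0\le j\le J=\lceil\nu^{-1}\log_2n\rceil$, form $\Lambda_j$ by keeping each element of $\Gamma_j$ independently with probability $\rho_j=2^{-j(d+\nu)}$. Set

$$\tilde k(t)=\sum_{j=0}^J\frac1{\rho_j}\sum_{\xi\in\Lambda_j}\lambda_\xi\,\varphi_j(\xi/B)^2\cos(\xi\cdot t).$$

The lowest band is kept whole. The expected number of frequencies is $\sum_j\rho_j|\Gamma_j|\le CB^d$. The frequencies do not depend on $\theta$ or $\sigma$.

### 4.3 Calibration on Every Design

By Cauchy–Schwarz, the kriging weights always satisfy $\sum_i|w_i^*|\le C\sqrt{nV_X(x)}$. Outside a small set, this bound improves by a power of $n$.

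**Proposition 1 (Screening for Arbitrary Designs).** There is a constant $\kappa>0$ such that, for every design of at most $n$ points and every $x\in\Omega$, some set $U\ni x$ has the following properties.

(a) The $n^{-1/(4s)}$-neighbourhood of $U$ has volume at most $Cn^{-\kappa}$.

(b) $\sum_{i:\,x_i\notin U}|w_i^*|\le Cn^{-\kappa}\sqrt{nV_X(x)}$.

Our main result is the following.

**Proposition 2 (Optimal Calibration).** There is a constant $A$ such that the following holds for $B=(An)^{1/(2s)}$, with probability $1-O(n^{-1}\log n)$. The thinned trigonometric kernel has

$$S\le Cn^{d/(2\nu+d)}$$

frequencies and is $(n,\varepsilon)$-calibrated, simultaneously for all $(\theta,\sigma)\in\mathcal K$.

The guarantee therefore survives fitting the hyperparameters within $\mathcal K$. It also controls the information gain. If $K_X$ is the kernel matrix, then

$$\log\det(I+\sigma^{-2}K_X)=\sum_i\log\big(1+\sigma^{-2}V_{(x_1,\dots,x_{i-1})}(x_i)\big).$$

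By concavity of the logarithm, this quantity is preserved within a factor $1\pm\varepsilon$ on every design.

### 4.4 Lower Bounds

**Proposition 3 (Lower Bounds).** Let $\tilde k$ be $(n,\varepsilon)$-calibrated.

(a) Its rank is at least $cn^{d/(2\nu+d)}$.

(b) If $\tilde k$ is a Fourier feature kernel, then $\max_l|\omega_l|\ge cn^{1/(2\nu)}$.

(c) If $k-\tilde k$ is positive semidefinite, then the rank of $\tilde k$ is at least $cn^{d/(2\nu)}$.

Part (a) and Proposition 2 give the exact order.

The density $p$ has mass $O(1/n)$ beyond the radius in (b). So RFF with $S$ draws is calibrated with probability at most $CS/n$.

Call a family of rules *band-filling* if $\max_l|\omega_l|\le CS^{1/d}$. By (b), such rules need $S\ge cn^{d/(2\nu)}$. This covers every tensor rule whose number of nodes per axis is at least proportional to its cutoff. In particular, it covers one-dimensional TQFF whenever its degree of exactness spans the domain, that is, $\gamma/\theta\le2S-1$ for its truncation parameter $\gamma$.

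Part (c) covers truncated Mercer expansions and Nyström kernels with fixed landmarks, used without a residual correction.

### 4.5 Spectral Approximation Costs More

Call $\tilde k$ $(n,\varepsilon)$-*spectral* if every design of at most $n$ points satisfies

$$(1-\varepsilon)(K_X+\sigma^2I)\preceq\tilde K_X+\sigma^2I\preceq(1+\varepsilon)(K_X+\sigma^2I).$$

**Proposition 4 (A Logarithmic Separation).**

(a) Let $B=(An\log^3n)^{1/(2s)}$, with $A$ a large constant. With probability $1-O(n^{-1}\log n)$, the thinned kernel has $S\le C(n\log^3n)^{d/(2\nu+d)}$ and is $(n,\varepsilon)$-spectral. On the same event, for every fixed $X$ and $x$, its posterior mean has mean squared error at most $(1+\varepsilon)V_X(x)$ under the exact GP.

(b) Every $(n,\varepsilon)$-spectral Fourier feature kernel has $S\ge c(n\log^{1/4}n)^{d/(2\nu+d)}$.

## 5 DISCUSSION

For Matérn kernels, preventing variance starvation with Fourier features costs only a constant factor more than the rank that any approximation must have. The optimal rule keeps trigonometric exactness at low frequencies. It then spreads a comparable number of features over a much wider band.

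The results are asymptotic, the constants are not optimized, and we report no experiments. The rule is drawn at random, and we give no efficient way to certify a particular draw. Proposition 2 concerns variances, while our guarantee for the mean uses the slightly larger rule of Proposition 4(a). It remains open whether the mean needs a logarithm, and what the correct power of the logarithm is in Proposition 4.

# Supplementary Material

## A Proofs

### A.1 Notation and Necessary Results

Write $L=\log n$ and $q=\lfloor s\rfloor+1$. For a measure $v$, let $\|v\|$ be its total variation and $\hat v(\omega)=\int e^{-i\omega\cdot y}dv(y)$. The reproducing kernel Hilbert space $H$ of $k$ is $H^s(\mathbb R^d)$, with an equivalent norm. Its inner product has Fourier symbol proportional to $1/p$.

**Kriging identities.** Abbreviate $V=V_X(x)$, $v^*=v_{w^*}$ and $f=k*v^*$. The first-order conditions in (1) give $f(x_i)=\sigma^2w_i^*$ and $f(x)=V$. Also $\|f\|_H^2=Q(v^*)\le V$. For all real $g\in H$ and all weights $w$,

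$$\langle f,g\rangle_H=g(x)-\sum_iw_i^*g(x_i),\qquad V=Q(v^*,v_w)+\sigma^2w^*\cdot w.\tag{3}$$

Cauchy–Schwarz in the first identity yields

$$V\ge\frac{g(x)^2}{\|g\|_H^2+\sigma^{-2}\sum_ig(x_i)^2}.\tag{4}$$

Taking $g=k(\cdot-x)$ gives $V\ge c/n$. Since $\|v_w\|\le1+\sqrt n|w|$,

$$\|v_w\|^2\le Cn\,(V+\sigma^2|w|^2).\tag{5}$$

We use three standard facts.

**(F1)** (Triebel, 1992, §3.5.1.) Let $\operatorname{osc}(g;y,r)$ be the uniform distance, on the ball $B(y,r)$, from $g$ to the polynomials of degree less than $q$. Since $d/2<s<q$,

$$\int_0^1r^{-2s}\|\operatorname{osc}(g;\cdot,r)\|_2^2\,\frac{dr}r\le C\|g\|_H^2.$$

**(F2)** Let $F$ be a real function of independent uniform variables on $[0,1]$ that is $\lambda$-Lipschitz in the Euclidean norm. Then $\Pr(F>\mathbb EF+t\lambda)\le e^{-ct^2}$, with $c$ absolute. This follows from Gaussian concentration.

**(F3)** Let $Y$ be a sum of independent centred variables, each bounded in modulus by $b$. Bernstein's inequality gives $(\mathbb E|Y|^{2m})^{1/(2m)}\le C_m\big((\mathbb E|Y|^2)^{1/2}+b\big)$.

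### A.2 Proof of Proposition 1

Let $Z$ be the zero set of $f$. We will show that the weights are small away from $Z$, and also where $Z$ is dense at many scales. What remains has small volume.

By Markov's inequality for polynomials, we can fix an integer $b\ge2$ with the following property. If a set meets all $b^d$ congruent closed subcubes of a cube $I$, then any polynomial of degree less than $q$ is bounded on $I$ by twice its supremum on that set.

We use the closed $b$-adic cubes in $[-1,2]^d$. Generation $j$ has side $r_j=b^{-j}$. Let $T=\lfloor(8s)^{-1}\log_bn\rfloor$, so that $\ell:=r_{2T}\asymp n^{-1/(4s)}$. Call a cube *full* if all its children meet $Z$.

For $T\le j<2T$, consider the full cubes $I$ of generation $j$ with $x\notin5I$. Choose a smooth $\beta_j$ with values in $[0,1]$, equal to 1 on the union of the cubes $3I$ and supported in the union of the cubes $5I$. We can arrange that $|\nabla^m\beta_j|\le Cr_j^{-m}$ for $m\le q$. Put $\beta_j=0$ for all other $j\in\mathbb Z$. For a small real $\eta$, define

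$$\chi_j=\exp\Big(\eta\sum_{i\le j}\beta_i\Big),\qquad\chi=\chi_{2T}.$$

Note that $\chi(x)=1$.

**Step 1: a commutator estimate.** Let $\Delta_h^q$ denote the $q$-th forward difference, and set

$$[g,g']=\iint\Delta_h^qg(y)\,\Delta_h^qg'(y)\,\frac{dy\,dh}{|h|^{d+2s}}.$$

By Plancherel's theorem, this form has symbol $c|\omega|^{2s}$.

Let $g\in H$ vanish on $Z$. Put $A_0=q+5\sqrt d$. For $j\ge T$, let $o_j(y)=\operatorname{osc}(g;y,A_0r_j)$, attained by a polynomial $\Pi_j$ that depends on $y$. Put $o_j=0$ for $j<T$. By (F1), the numbers $a_j=r_j^{-s}\|o_j\|_2$ satisfy $\sum_ja_j^2\le C\|g\|_H^2$.

If $B(y,qr_j)$ meets $\operatorname{supp}\beta_j$, then $B(y,A_0r_j)$ contains a full cube of generation $j$. On the part of $Z$ in that cube, $|\Pi_j|\le o_j(y)$. Therefore

$$|\Pi_j|+|g|\le Co_j(y)\quad\text{on }B(y,A_0r_j).\tag{6}$$

Given $h\ne0$, choose $j\in\mathbb Z$ with $r_{j+1}<|h|\le r_j$. Define $R_\eta$ by

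$$\Delta_h^q(\chi g)(y)=\chi_j(y)\big(\Delta_h^qg(y)+R_\eta(y,h)\big).$$

We claim that, if $e^{|\eta|}\le b^{s/2}$,

$$\iint|R_\eta|^2\frac{dy\,dh}{|h|^{d+2s}}\le C\eta^2\|g\|_H^2.\tag{7}$$

With $\psi=\chi_j/\chi_j(y)-1$, we have

$$R_\eta(y,h)=\Delta_h^q(\psi g)(y)+\sum_{i>j}\chi_j(y)^{-1}\Delta_h^q\big((\chi_i-\chi_{i-1})g\big)(y).$$

On $B(y,qr_j)$, the sum $\sum_{i\le j}\beta_i$ varies by $O(1)$. So on this ball $|\chi_i-\chi_{i-1}|\le C|\eta|e^{|\eta|(i-j)}\chi_j(y)$ for $i>j$. This difference vanishes off $\operatorname{supp}\beta_i$. By (6), term $i$ of the sum is at most

$$C|\eta|e^{|\eta|(i-j)}\sum_{m=0}^qo_i(y+mh).$$

For the first term, let $i\le j$ be the largest index such that $\operatorname{supp}\beta_i$ meets $B(y,qr_j)$. If there is none, the term vanishes. Otherwise $|\nabla^m\psi|\le C|\eta|r_i^{-m}$ on the ball, for $0\le m\le q$. Decompose

$$g=(g-\Pi_j)+\sum_{i<l\le j}(\Pi_l-\Pi_{l-1})+\Pi_i.$$

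The first piece is bounded by $o_j(y)$. The polynomial $\Pi_l-\Pi_{l-1}$ has $m$-th derivatives at most $Cr_l^{-m}o_{l-1}(y)$. By (6), those of $\Pi_i$ are at most $Cr_i^{-m}o_i(y)$. Applying the Leibniz rule to the polynomial pieces gives

$$|\Delta_h^q(\psi g)(y)|\le C|\eta|\sum_{l\le j}(r_j/r_l)^qo_l(y).$$

Together, these bounds give

$$r_j^{-s}\|R_\eta(\cdot,h)\|_2\le C|\eta|\Big(\sum_{l\le j}b^{-(q-s)(j-l)}a_l+\sum_{i>j}b^{-s(i-j)/2}a_i\Big).$$

Young's inequality for sequences proves (7).

Now take $\eta>0$. Changing $\eta$ to $-\eta$ inverts both $\chi$ and $\chi_j$, so the factors $\chi_j(y)^{\pm1}$ cancel in $[\chi g,\chi^{-1}g]$. Using also $\chi_j\le e^{\eta T}$, we obtain

$$[\chi g,\chi^{-1}g]\ge[g,g]-C\eta\|g\|_H^2,\qquad\|\chi g\|_H\le Ce^{\eta T}\|g\|_H.\tag{8}$$

**Step 2: a weighted bound.** Put $\phi=(\chi^2-1)f$. Applying (6) and (8) to $f$ gives

$$\|\phi\|_2\le Ce^{2\eta T}r_T^s\sqrt V,\qquad\|\phi\|_H\le Ce^{2\eta T}\sqrt V.$$

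Since $s>1/2$, interpolation gives $\|\phi\|_{H^{s-1/2}}\le Ce^{2\eta T}r_T^{1/2}\sqrt V$. This is at most $C\sqrt V$ once $e^{2\eta}\le b^{1/2}$.

For a suitable $c_0>0$, the form $\langle\cdot,\cdot\rangle_H-c_0[\cdot,\cdot]$ has symbol $O((1+|\omega|)^{2s-1/2})$. Consequently

$$\langle f,\chi^2f\rangle_H\ge c_0[f,\chi^2f]-CV.$$

Take $g=\chi f$. Then $\|g\|_2\le\|f\|_2+\|\phi\|_2\le C\sqrt V$, so $\|g\|_H^2\le C([g,g]+V)$. Fix $\eta$ to be a sufficiently small constant. Then (8) gives $[f,\chi^2f]\ge-CV$.

Testing (3) with $\chi^2f$, and using $\chi(x)=1$, we conclude that

$$\sigma^2\sum_i\chi(x_i)^2(w_i^*)^2=V-\langle f,\chi^2f\rangle_H\le CV.\tag{9}$$

**Step 3: the set $U$.** Give each cube $I$ that meets $Z$ and has generation at least $T$ the mass $|I|(1-b^{-d})^{-m(I)}$. Here $m(I)$ counts its non-full strict ancestors of generation at least $T$. A non-full cube has a child that misses $Z$, so the total mass cannot increase from one generation to the next.

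Call a cube $I$ of generation $2T$ *exposed* if it meets $Z$ and $m(I)\ge T/2$. The exposed cubes have total volume at most $3^d(1-b^{-d})^{T/2}$. Let $U$ be the union of their triples and the cube $\{y:|y-x|_\infty\le4r_T\}$. Since $T\asymp\log n$, (a) follows.

For (b), take $x_i\notin U$ and a cube $I\subset\Omega$ of generation $2T$ that contains it.

*Suppose $3I$ meets $Z$.* Then $x_i\in3I'$ for some cube $I'$ of generation $2T$ that meets $Z$, and $I'$ is not exposed. So $I'$ has at least $T/2$ full ancestors $I''$ in generations $T,\dots,2T-1$. Each has $x_i\in3I''$. Each also has $x\notin5I''$, because $|x_i-x|_\infty>4r_T$. Hence $\chi(x_i)\ge e^{\eta T/2}$. By (9), these points have total absolute weight at most $Ce^{-\eta T/2}\sqrt{nV}$.

*Suppose $3I$ misses $Z$.* Then $x\notin3I$, and $f$ has a constant sign $\epsilon_I$ on $3I$. All kriging weights in $3I$ share that sign. Let $\phi_I\ge0$ be a standard bump, equal to 1 on $I$ and supported in $3I$. Put $g=\sum\epsilon_I\phi_I$, summing over these cubes. The overlaps are bounded, so $\|g\|_H\le C\ell^{-s}\le Cn^{1/4}$. By (3), these points have total absolute weight at most

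$$\sum_iw_i^*g(x_i)=-\langle f,g\rangle_H\le Cn^{1/4}\sqrt V.$$

This proves (b). ∎

### A.3 Two Sampling Lemmas

Fix a constant $K$. Let $\Gamma\subset\mathbb L$ have at most $n^K$ elements, each of norm at most $n^K$. Form $\Lambda$ by keeping each element independently with probability $\rho$.

Let $\mathcal T$ be the space of complex trigonometric polynomials with spectrum in $\Gamma$. Norms and inner products refer to the uniform probability measure on $(\mathbb R/P\mathbb Z)^d$. Put

$$\|u\|_\Lambda^2=\rho^{-1}\sum_{\xi\in\Lambda}|\hat u(\xi)|^2.$$

Constants in this subsection may also depend on $K$ and on the fixed parameters of the lemmas.

**Nets.** For $n^{-O(1)}\le t\le1$, every subset of $\{\hat u:u\in\mathcal T,\ \|u\|_1\le1\}$ contains a $t$-net for the $\ell_\infty(\Gamma)$ distance, of size at most

$$\exp(Ct^{-2}L^2).\tag{10}$$

This is Maurey's argument. Write $\hat u(\xi)=\mathbb E[ze^{-i\xi\cdot y}]$ for a random pair $(z,y)$ with $|z|\le1$. By Hoeffding's inequality, some average of $Ct^{-2}L$ samples is within $t/4$ on all of $\Gamma$. Rounding the samples to a grid of mesh $n^{-O(1)}$ gives a cover by balls of radius $t/2$. Now choose one point of the subset in each ball that meets it.

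**Lemma 1.** Fix $\alpha\in(0,1/10]$. For any $\rho\in(0,1]$, with probability at least $1-1/n$, all $u\in\mathcal T$ satisfy

$$\big|\|u\|_\Lambda^2-\|u\|_2^2\big|\le\alpha\|u\|_2^2+C\rho^{-1}L^3\|u\|_1^2.$$

*Proof.* Normalize $\|u\|_1=1$, so that $|\hat u|\le1$. Let $\beta>0$ be small in terms of $\alpha$. Let $t$ range over the powers of $1+\beta$ in $[n^{-K}/2,2]$, and let $z$ range over a $\beta t$-net from (10). By Chernoff's inequality and a union bound, with probability at least $1-1/n$, all the sets $F=\{\xi:|z_\xi|>t\}$ satisfy

$$\big|\rho^{-1}|F\cap\Lambda|-|F|\big|\le\beta|F|+C\rho^{-1}t^{-2}L^2.$$

Put $F(r)=\{\xi:|\hat u(\xi)|>r\}$, and let $n^{-K}\le r\le1$. One of the sets above, with $t\asymp r$, lies between $F(r)$ and $F((1-4\beta)r)$. Another lies between $F((1+4\beta)r)$ and $F(r)$. Thus, up to an additive error $C\rho^{-1}r^{-2}L^2$,

$$(1-\beta)|F((1+4\beta)r)|\le\rho^{-1}|F(r)\cap\Lambda|\le(1+\beta)|F((1-4\beta)r)|.$$

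Multiply by $2r$ and integrate. The range $r<n^{-K}$ contributes at most $C/\rho$ to each side. ∎

The next lemma removes the logarithm when one of two functions is concentrated.

**Lemma 2.** Fix $\alpha\in(0,1/10]$ and $\gamma,\delta>0$, and let $L^{-K}\le\rho\le1$. With probability at least $1-2/n$, all $u,u'\in\mathcal T$ with $\|u\|_2\le1$ and $\|u\|_1\le n^{-\delta}$ satisfy

$$|\langle u,u'\rangle|\le(1+5\alpha)\|u'\|_\Lambda+C\rho^{-1/2-\gamma}\|u'\|_1.$$

*Proof.* We reproduce $u$ using most of $\Lambda$. We then remove the peaks of the error in rounds, each of which uses a fresh part of $\Lambda$.

**Step 1: the rounds.** Let $m=\lceil\log L\rceil$. Put $\pi_0=(1-\alpha)\rho$, and $\pi_i=\alpha2^{-i}\rho$ for $1\le i<m$. Take independent uniform variables $U_{i,\xi}$ on $[0,1]$. Since $\sum_i\pi_i\le\rho$, we may couple them with $\Lambda$ so that $\xi\in\Lambda$ whenever $U_{i,\xi}<\pi_i$ for some $i$.

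Let $z_i\ge0$ have integral 1, be constant on $[0,(1-\alpha)\pi_i]$, decrease linearly to 0 at $\pi_i$, and vanish afterwards. Then $z_i\le(1+\alpha)/\pi_i$ and $\operatorname{Lip}(z_i)\le L^{O(1)}$. Let $M_i$ be the Fourier multiplier with symbol $z_i(U_{i,\xi})$. Its outputs have spectrum in $\Lambda$.

Fix an integer $R\ge(K+2)/\delta$, and set

$$e_0=2,\qquad e_i=\frac{\alpha^2\rho}{R\,8^i}\quad(i\ge1),\qquad t_i=D\rho^{-1/2-\gamma}2^{-i},$$

where $D$ is a large constant.

**Step 2: one fixed function.** Let $g\in\mathcal T$ satisfy $\|g\|_2\le2$ and $\|\hat g\|_\infty\le\beta_0$. Let $N\ge1$ satisfy $\beta_0^2N\le n^{-\delta/2}$. We claim that, with probability at least $1-2me^{-N}$, every $u'\in\mathcal T$ satisfies

$$|\langle g-M_0g,u'\rangle|\le\frac\alpha R\|u'\|_\Lambda+4t_0\|u'\|_1+L^{-2}\|u'\|_2.\tag{11}$$

Start from $g_0=g$. Suppose that $g_i\in\mathcal T$ is determined by the earlier rounds, with $\|g_i\|_2\le e_i$ and $\|\hat g_i\|_\infty\le\beta_i$. Condition on those rounds. Let $\psi(z)=z(1-t_i/|z|)_+$ be soft thresholding, which is 1-Lipschitz. Put

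$$h=g_i-M_ig_i,\qquad G=\psi(h)-\mathbb E\psi(h).$$

Since $\mathbb Eh=0$ pointwise and $|h-\psi(h)|\le t_i$, we have $\|h-G\|_\infty\le2t_i$.

The map from $(U_{i,\xi})_\xi$ to $G\in L^2$ is Lipschitz with constant $\mu_i=\operatorname{Lip}(z_i)\beta_i$. Set $\beta_{i+1}=L\mu_i$. Define $g_{i+1}\in\mathcal T$ by clipping the coefficients $\hat G(\xi)$, $\xi\in\Gamma$, to modulus $\beta_{i+1}$. Let $r_i\in\mathcal T$ be the part that is clipped off. Then

$$\langle g_i,u'\rangle=\langle M_ig_i,u'\rangle+\langle h-G,u'\rangle+\langle r_i,u'\rangle+\langle g_{i+1},u'\rangle.\tag{12}$$

There are $O(\log L)$ rounds, so all $\beta_i$ and $\mu_i$ are at most $\beta_0e^{O((\log L)^2)}=\beta_0n^{o(1)}$.

Each $\hat G(\xi)$ is centred and $\mu_i$-Lipschitz. By (F2), $\mathbb E\|r_i\|_2^2\le C|\Gamma|\mu_i^2e^{-cL^2}\le\mu_i^2$. The norms $\|r_i\|_2$ and $\|G\|_2$ are also $\mu_i$-Lipschitz, and $\mu_i\sqrt N\le n^{-\delta/4+o(1)}$. By (F2) again, outside an event of probability $2e^{-N}$,

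$$\|r_i\|_2\le n^{-\delta/5},\qquad\|g_{i+1}\|_2\le\|G\|_2\le\big(\mathbb E\|\psi(h)\|_2^2\big)^{1/2}+n^{-\delta/5}.$$

At each point, $h$ is a sum of independent centred terms. Its variance is at most $2e_i^2/\pi_i$, and each term is bounded by $2\beta_i/\pi_i\le e_i/\sqrt{\pi_i}$. For an integer $a\ge2$ we have $|\psi(z)|\le|z|^at_i^{1-a}$, so (F3) gives

$$\big(\mathbb E\|\psi(h)\|_2^2\big)^{1/2}\le C_a\,t_i^{1-a}\big(e_i/\sqrt{\pi_i}\big)^a.$$

For $i=0$, choose $a\ge2$ with $\gamma(a-1)\ge3/2$. The right side is then at most $CD^{1-a}\rho$. For $i\ge1$, choose $a=2$. The right side is then at most $CD^{-1}\rho16^{-i}$. In both cases it is at most $e_{i+1}/2$ if $D$ is large. Since $e_{i+1}\ge L^{-O(1)}$, we get $\|g_{i+1}\|_2\le e_{i+1}$, and the induction continues.

Now sum (12) over $0\le i<m$. For $i\ge1$,

$$|\langle M_ig_i,u'\rangle|\le\frac{2e_i\sqrt\rho}{\pi_i}\|u'\|_\Lambda\le\frac{2\alpha}{R\,4^i}\|u'\|_\Lambda.$$

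Also $\sum_i2t_i\le4t_0$ and $e_m+\sum_i\|r_i\|_2\le L^{-2}$. This proves (11).

**Step 3: all functions.** Let $\mathcal U=\{u\in\mathcal T:\|u\|_2\le1,\ \|u\|_1\le n^{-\delta}\}$. For $0\le l\le R$, take a net $\mathcal U_l\subset\mathcal U$ with coefficient accuracy $\tau_l=n^{-\delta-l\delta/2}$, where $\mathcal U_0=\{0\}$. By (10), $\log|\mathcal U_l|\le Cn^{l\delta}L^2$.

Write $u\in\mathcal U$ as $\sum_{l=1}^R(u_l-u_{l-1})+(u-u_R)$, where $u_l\in\mathcal U_l$ is its approximation. The $l$-th increment has $L^2$ norm at most 2 and coefficients at most $\beta_0=2\tau_{l-1}$. For $N=C'n^{l\delta}L^2$ we have $\beta_0^2N\le Cn^{-\delta}L^2\le n^{-\delta/2}$. Taking $C'$ large, a union bound gives (11) for all possible increments, with probability at least $1-1/n$.

The remainder has $\|u-u_R\|_2\le1/n$, so $\|(1-M_0)(u-u_R)\|_2\le L^{-2}$. Hence

$$|\langle u-M_0u,u'\rangle|\le\alpha\|u'\|_\Lambda+4Rt_0\|u'\|_1+(R+1)L^{-2}\|u'\|_2.$$

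On the event of Lemma 1, we have $\|u'\|_2\le2\|u'\|_\Lambda+C\rho^{-1/2}L^{3/2}\|u'\|_1$, which absorbs the last term. On that event we also have $\|u\|_\Lambda^2\le1+2\alpha$. Finally,

$$|\langle M_0u,u'\rangle|\le\frac{1+\alpha}{1-\alpha}\|u\|_\Lambda\|u'\|_\Lambda.$$

Adding these bounds proves the lemma. ∎

### A.4 Proof of Proposition 2

Set $\alpha=\varepsilon/12$ and take $A\ge1$. The constants $C$ below do not depend on $A$, except in the final count of frequencies.

**Step 1: band decomposition.** For a real measure $v$ on $\Omega$, put

$$u_j[v](y)=\sum_{\xi\in\Gamma_j}\sqrt{\lambda_\xi}\,\varphi_j(\xi/B)\,\hat v(\xi)e^{i\xi\cdot y}=(G_j*v)(y).$$

Let $\Lambda_j=\emptyset$ for $j>J$. By (2),

$$Q(v,v')=\sum_j\langle u_j[v],u_j[v']\rangle,\qquad\tilde Q(v)=\sum_j\|u_j[v]\|_{\Lambda_j}^2.$$

We have $|\nabla^m\sqrt{p_P}|\le C_m(1+|\omega|)^{-s-m}$. Poisson summation and integration by parts therefore give, for $j\ge1$ and $r\ge0$,

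$$\int_{|y|\ge r}|G_j|\le C(2^jB)^{-s}(1+2^jBr)^{-1},\tag{13}$$

where $|y|$ is distance on the torus. In particular,

$$\rho_j^{-1}\|u_j[v]\|_1^2\le C2^{-j\nu}B^{-2s}\|v\|^2.\tag{14}$$

The bands $j>J$ have total spectral mass $O(n^{-2})$. Apply Lemma 1 to every band $1\le j\le J$. For all $v$ and any $J_0\ge0$, we obtain

$$\sum_{j>J_0}\Big|\|u_j[v]\|_{\Lambda_j}^2-\|u_j[v]\|_2^2\Big|\le\alpha\sum_{j>J_0}\|u_j[v]\|_2^2+C\Big(\frac{L^3}{2^{J_0\nu}B^{2s}}+\frac1{n^2}\Big)\|v\|^2.\tag{15}$$

Choose $J_0$ with $2^{J_0\nu}\asymp L^4$. The last term is then $o(\|v\|^2/n)$. Call the bands $1\le j\le J_0$ *intermediate*. There are $O(\log L)$ of them, and each has $\rho_j\ge L^{-O(1)}$.

**Step 2: concentration of the kriging residual.** Fix $X$ and $x$, and write $u_j^*=u_j[v^*]$. Then $\|u_j^*\|_2\le\sqrt V$, and $\|v^*\|\le C\sqrt{nV}$ by (5). Let $U'$ be the neighbourhood of $U$ in Proposition 1, viewed on the torus. For $j\ge1$, we bound $\|u_j^*\|_1$ in three parts.

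- The integral over $U'$ is at most $Cn^{-\kappa/2}\sqrt V$, by Cauchy–Schwarz.
- Outside $U'$, the atoms in $U$ contribute at most $Cn^{-1/(4s)}\sqrt V$, by (13) with $r=n^{-1/(4s)}$.
- The remaining atoms contribute at most $Cn^{-\kappa}\sqrt V$, by (13) and Proposition 1(b).

So, for a constant $\delta>0$,

$$\|u_j^*\|_1\le n^{-2\delta}\sqrt V\qquad(j\ge1).\tag{16}$$

**Step 3: the upper bound.** Band 0 is exact. Use Lemma 1 with (16) on the intermediate bands, and (15) on the others. This gives $\tilde Q(v^*)\le(1+\alpha)Q(v^*)+o(V)$. Inserting $w^*$ in the version of (1) for $\tilde k$ yields

$$\tilde V\le(1+\alpha+o(1))V.$$

**Step 4: the lower bound.** Let $\tilde w$ attain $\tilde V$. Put $\tilde v=v_{\tilde w}$ and $\tilde u_j=u_j[\tilde v]$. By Step 3 and (5), $\|\tilde v\|\le C\sqrt{nV}$. By (3),

$$V\le\sum_j|\langle u_j^*,\tilde u_j\rangle|+\sigma^2|w^*||\tilde w|.\tag{17}$$

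On an intermediate band, put $m_j=\|u_j^*\|_2+n^{-\delta}\sqrt V$. By (16), Lemma 2 applies to $u_j^*/m_j$. Take $\gamma=\nu/(4(d+\nu))$, so that $\rho_j^{-\gamma}=2^{j\nu/4}$. With (14), this gives

$$|\langle u_j^*,\tilde u_j\rangle|\le(1+5\alpha)m_j\|\tilde u_j\|_{\Lambda_j}+C2^{-j\nu/4}A^{-1/2}V.$$

Over these bands, $\sum m_j^2\le\sum\|u_j^*\|_2^2+o(V)$. On the higher bands, (15) gives

$$\sum_{j>J_0}\|\tilde u_j\|_2^2\le(1-\alpha)^{-1}\sum_{j>J_0}\|\tilde u_j\|_{\Lambda_j}^2+o(V).$$

Apply Cauchy–Schwarz in (17), over all the bands together with the noise term. The result is

$$V\le(1+5\alpha)\sqrt{V\tilde V}+\big(CA^{-1/2}+o(1)\big)V.$$

Choose $A$ with $CA^{-1/2}\le\alpha/2$. Then

$$\tilde V\ge\Big(\frac{1-\alpha}{1+5\alpha}\Big)^2V\ge(1-\varepsilon)V.$$

We have used the events of Lemmas 1 and 2 on $O(L)$ bands. These events involve only the sets $\Lambda_j$, and all error terms are uniform in $X$, $x$ and $(\theta,\sigma)\in\mathcal K$. Finally, Chernoff's inequality gives $S\le CB^d$ outside an event of probability $e^{-cB^d}$. ∎

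### A.5 Proof of Proposition 3

A bump of height 1 and radius $h\le1$ has squared $H$-norm at most $Ch^{-2\nu}$.

**(a)** Let $m=\lfloor n^{1/(2s)}\rfloor$. Take a grid of $m^d$ sites, each repeated $\lfloor n/m^d\rfloor\asymp m^{2\nu}$ times. A bump at one site in (4) gives $V_X(x_i)\ge cm^{-2\nu}$. Hence $\sum_iV_X(x_i)\ge cm^d$. On the other hand,

$$\sum_i\tilde V_X(x_i)=\sigma^2\operatorname{tr}\big[\tilde K_X(\tilde K_X+\sigma^2I)^{-1}\big]\le\sigma^2\operatorname{rank}\tilde k.$$

Calibration now gives (a).

For (b) and (c), let $X_{a,h}$ consist of the sites $a+lh\mathbf e_1$, $1\le l\le q$, each repeated $\lfloor n/q\rfloor$ times. The test point is $a$. The measure

$$v_{a,h}=\sum_{l=0}^q(-1)^l\binom ql\delta_{a+lh\mathbf e_1}$$

has $Q(v_{a,h})=\int|1-e^{ih\omega_1}|^{2q}p\,d\omega\le Ch^{2\nu}$, where $\omega_1$ denotes the first coordinate. Spreading its weights evenly over the repetitions in (1), and using a bump in (4), gives

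$$ch^{2\nu}\le V_{X_{a,h}}(a)\le C(h^{2\nu}+1/n).\tag{18}$$

**(b)** Let $W=\max(q,\max_l|\omega_l|)$, and let $\tilde\mu$ be the symmetric spectral measure of $\tilde k$. Apply calibration and (18) to $X_{0,1/W}$. The kriging weights of $\tilde k$ define a monic polynomial with roots $z_1,\dots,z_q\in\mathbb C$, and

$$\int\prod_{l=1}^q|e^{i\omega_1/W}-z_l|^2d\tilde\mu\le C(W^{-2\nu}+1/n).$$

Let $e^{it_l/W}$, with $|t_l|\le W$, be a point of the arc $\{e^{it}:|t|\le1\}$ nearest to $z_l$. For $|\omega_1|\le W$,

$$|e^{ih\omega_1}-e^{iht_l}|\le\tfrac\pi2hW\,|e^{i\omega_1/W}-e^{it_l/W}|\le\pi hW\,|e^{i\omega_1/W}-z_l|.$$

The monic polynomial $\prod_l(z-e^{iht_l})$ has bounded coefficients. Their real parts give admissible weights on $X_{0,h}$. Taking real parts does not increase the integral, because $\tilde\mu$ is symmetric. Therefore

$$ch^{2\nu}\le\tilde V_{X_{0,h}}(0)\le C(hW)^{2q}(W^{-2\nu}+1/n)+C/n.$$

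Take $h=C_1n^{-1/(2\nu)}$ with $C_1$ large. If $hW\le1$, the terms in $1/n$ are absorbed, leaving $(hW)^{2q-2\nu}\ge c$. In either case, $W\ge c/h$.

**(c)** Again take $h=C_1n^{-1/(2\nu)}$, and let $a$ range over $h\mathbb Z^d\cap[0,1/2]^d$. Since $q>s$,

$$|1-e^{ih\omega_1}|^{2q}\sum_{l\in\mathbb Z^d}p(\omega+2\pi l/h)\le Ch^{2s}.$$

By Parseval's identity, the $Q$-Gram matrix of the measures $v_{a,h}$ has norm at most $Ch^{2\nu}$. The same holds for their $\tilde Q$-Gram matrix, whose trace is therefore at most $Ch^{2\nu}\operatorname{rank}\tilde k$. There are at least $ch^{-d}$ sites $a$, so one of them satisfies

$$ch^{2\nu}\le\tilde V_{X_{a,h}}(a)\le Ch^{2\nu+d}\operatorname{rank}\tilde k+C/n.$$

For large $C_1$, this forces $\operatorname{rank}\tilde k\ge ch^{-d}$. ∎

### A.6 Proof of Proposition 4

**(a)** Use (15) with $J_0=0$ and a small $\alpha$. It gives

$$|\tilde Q(v)-Q(v)|\le\alpha Q(v)+(C/A+o(1))\|v\|^2/n.$$

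For $v=\sum_iw_i\delta_{x_i}$ we have $\|v\|^2\le n|w|^2$, which proves the spectral bound.

By (5), the exact and approximate objectives in (1) agree within a factor $1\pm(\alpha+C/A+o(1))$ at every $w$. So the exact objective at $\tilde w$ is at most $(1+\varepsilon)V$. This objective is the stated mean squared error. The frequencies are counted as before.

**(b)** We construct a measure whose spectrum avoids the features and whose total variation is unusually small.

**Step 1: from designs to measures.** A one-point design shows that $\tilde k(0)\le C$. Given a real measure $v$ on $\Omega$, draw $n$ independent points from $|v|/\|v\|$. Give them weights $\pm\|v\|/n$ according to the sign of $v$. The resulting measure has expected $Q$-value $(1-1/n)Q(v)+k(0)\|v\|^2/n$, and likewise for $\tilde Q$. Taking expectations in the spectral inequalities gives

$$Q(v)\le C\tilde Q(v)+C\|v\|^2/n,\qquad\tilde Q(v)\le CQ(v)+C\|v\|^2/n.\tag{19}$$

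By adding real and imaginary parts, (19) extends to complex $v$, with $Q(v)=\int|\hat v|^2p$ and $\tilde Q(v)=\int|\hat v|^2d\tilde\mu$.

**Step 2: unused frequencies.** Let $R=\lfloor(c_1nL^{1/4})^{1/(2s)}\rfloor$, with $c_1$ small. Apply (19) to $q$-th differences with step $t$, and average over $t\in[0,1/R]^d$. The average of $|1-e^{i\omega\cdot t}|^{2q}$ is at least $c$ when $|\omega|\ge R$. Hence

$$\tilde\mu\{|\omega|\ge R\}\le C(R^{-2\nu}+1/n)\le CR^{-2\nu}.$$

Fix a smooth $\psi$, supported in $\Omega$ and equal to 1 on $[1/4,3/4]^d$. For $\xi$ in the box $4\pi(\mathbb Z^d\cap[R,2R)^d)$, set

$$W(\xi)=\int|\hat\psi(\omega-\xi)|\,d\tilde\mu(\omega).$$

Let $D$ be a large constant, and suppose that $S\le c(R/D)^d$ with $c$ small. Then at most a quarter of the box lies within distance $D$ of an atom of $\tilde\mu$. Since $\hat\psi$ decays rapidly, the sum of $W$ over the other points is at most $CD^{-1}R^{-2\nu}$. So there is a set $\mathcal G$ of at least $R^d/2$ points on which

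$$W\le CD^{-1}R^{-2s}.\tag{20}$$

**Step 3: a cube of unused frequencies.** Let $N_r$ count the tuples $(\xi,a_1,\dots,a_r)$ for which all $2^r$ sums $\xi+\sum_{i\in I}a_i$, $I\subset\{1,\dots,r\}$, lie in $\mathcal G$. Each $a_i$ has at most $M=(2R)^d$ possible values. Cauchy–Schwarz gives $N_{r+1}\ge N_r^2/M^r$, and so

$$N_r\ge2^{-(d+1)2^r}M^{r+1}.$$

Take the largest $r$ with $2^r\le\log_2M/(2d+2)$. Then $2^r\asymp L$ and $N_r\ge M^{r+1/2}$.

The mean of $|1+e^{it}|$ is $4/\pi<1.28$. Fix a trigonometric polynomial $F(t)\ge|1+e^{it}|$ with mean at most $1.28$, and let $m\ge1$ be its degree. At most $(2m+1)^rM^r=o(N_r)$ tuples satisfy a nontrivial integer relation $\sum_il_ia_i=0$ with all $|l_i|\le m$. Choose a tuple that satisfies none. Its $2^r$ sums are then distinct.

**Step 4: the test measure.** Let $v$ have density

$$g(y)=\psi(y)\,e^{i\xi\cdot y}\prod_{l=1}^r(1+e^{ia_l\cdot y}).$$

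The absence of relations gives

$$\|v\|\le C\int_\Omega\prod_lF(a_l\cdot y)\,dy\le C(1.28)^r\le C2^{3r/8}.$$

The sum of $|\hat\psi(\omega-\xi')|$ over $\xi'\in4\pi\mathbb Z^d$ is bounded uniformly in $\omega$. So (20) gives $\tilde Q(v)\le CD^{-1}2^rR^{-2s}$.

The function $\psi$ equals 1 on a full period cell of the trigonometric factor, so $\|g\|_2^2\ge c2^r$. All frequencies of that factor are $O(R)$, so $\|g\|_H^2\le CR^{2s}2^r$. By duality, $Q(v)\ge\|g\|_2^4/\|g\|_H^2\ge c2^rR^{-2s}$.

Substituting these bounds in (19) yields

$$cR^{-2s}\le CD^{-1}R^{-2s}+C2^{-r/4}/n.$$

For large $D$, this implies $R^{2s}\ge c'nL^{1/4}$, with $c'$ independent of $c_1$. Choosing $c_1<c'$ gives a contradiction. Hence

$$S>c(R/D)^d\ge c''(n\log^{1/4}n)^{d/(2\nu+d)}.\qquad∎$$
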